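# Existence of Valid Congestion Tolls in Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A toll vector is *valid* if every tolled user equilibrium is system optimal. This paper determines which classes of cost maps admit a valid toll vector in every network. Costs are $C^2$ maps on groups of interacting arcs. Networks have fixed demands, may connect the arcs in any way, and may contain constant cost arcs and preloaded background traffic. With subsidies allowed, a class has this property if and only if its members are all monotonic, or all componentwise concave, or all have total cost concave along $\{0,\pm1\}$ directions under every preload. Subsidies are unnecessary when marginal costs are positive. Characterizations without preloads are given for two standard families: convex maps with some arc cost increasing in its own flow, and nonnegative separable costs on the half line. In the first family only monotonic classes and affine classes qualify. Finally, when affine roads are mixed with arcs whose costs vary by a factor of at most $\kappa$, the worst case inefficiency of the best tolls is exactly $\kappa$.

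## 1 Introduction

### 1.1 Motivation

A fixed toll is reliable only if every equilibrium it can produce is efficient. Bergendorff, Hearn and Ramana [3] called such a toll vector valid, and called the set of valid nonnegative vectors the *toll set*. They described this set for strictly monotonic and for affine monotonic cost maps. They also computed it for the Downs-Thomson paradox [1], in which a congestible bridge competes with a train whose cost falls with ridership. That cost map is not monotonic, yet its toll set is nonempty at every bridge capacity.

This conclusion is fragile. If the linear delay on the bridge is replaced by the fourth power customary in traffic assignment, the toll set becomes empty over a whole interval of capacities (§4.1). The question taken up here is therefore: **which cost maps can be combined freely in a network without ever emptying the toll set?**

In the model of §1.3, which allows background traffic and arbitrary placement of arcs, there are exactly three maximal classes. They consist of the monotonic maps, the concave maps, and maps with economies of scale in a sense defined below. The Downs-Thomson example belongs to the second. The main work is to show that there is no fourth class, and that the three cannot be mixed.

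Section 2 reviews earlier work and gives valid tolls for the three classes. Section 3 proves the converse, removes the background traffic in the principal special cases, and bounds the loss caused by mixing classes. Section 4 gives examples. One is a two-way street with increasing costs, for which weak interaction between the two directions can empty the toll set although strong interaction cannot.

### 1.2 Notation

A network has a finite arc set $\mathcal A$ and finitely many commodities. Each commodity is an O-D pair with a positive demand, and its routes are all simple paths from its origin to its destination. The feasible aggregate flows form a polytope $V\subset\mathbb R_+^{\mathcal A}$. For a cost map $s$, with Jacobian $\nabla s$, put

$$f(v)=s(v)^Tv,\qquad f^*=\min_V f,\qquad S^*=\{v\in V\mid f(v)=f^*\}.$$

The equilibria under a toll vector $\beta\in\mathbb R^{\mathcal A}$ are

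$$U^*_\beta=\{v\in V\mid (s(v)+\beta)^T(v'-v)\ge0\ \ \forall v'\in V\}.$$

This set is nonempty, because a variational inequality with a continuous map on a nonempty compact convex set has a solution [6]. The *signed toll set* and the *toll set* are

$$\mathcal T^\pm=\{\beta\mid U^*_\beta\subseteq S^*\},\qquad \mathcal T=\{\beta\in\mathcal T^\pm\mid\beta\ge0\}.$$

### 1.3 Facilities and Their Types

A **facility** of order $k$ is a $C^2$ map $\sigma:B\to\mathbb R^k$ on a box $B=\prod_j[0,C_j)$, where $0<C_j\le\infty$. It gives the costs of $k$ arcs that influence one another. Order one is the separable case.

Let $\mathcal L$ be a class of facilities. In a **network over $\mathcal L$** the arcs are partitioned into groups. A group $\Gamma$ is either a single arc of positive constant cost, or has costs

$$s_\Gamma(v)=\sigma(u+v_\Gamma),\qquad\sigma\in\mathcal L,\quad u\ge0,$$

where $u+v_\Gamma\in B$ for all $v\in V$. The **preload** $u$ is background traffic that is neither routed nor counted in $f$. A facility may be used any number of times, and its arcs may be placed anywhere. Thus $s$ is defined on a half-open box $\hat B\supseteq V$.

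Three types of facility will be needed.

**Type M (monotonic):** $(\sigma(w)-\sigma(w'))^T(w-w')\ge0$ for all $w,w'\in B$.

**Type C (concave):** every component $\sigma_j$ is concave. All affine maps are of this type.

**Type E (economies of scale):** for every preload $u$, the total cost $v\mapsto\sigma(u+v)^Tv$ is concave along every segment of its domain whose direction lies in $\{0,\pm1\}^k$.

In order one, type E is equivalent to concavity of $w\sigma(w)$. Indeed, if $(w\sigma)''\le0$, then $(w^2\sigma')'=w(w\sigma)''\le0$, so $\sigma'\le0$. It follows that $2\sigma'(w)+v\sigma''(w)\le0$ for $0\le v\le w$, which is type E. The converse is the case $u=0$.

The functions $1+w^4$, $20-10w/3$ and $1+1/(1+w)$ are of types M, C and E respectively. The pair $\{1+w,\ 20-10w/3\}$ has only type C in common. The first and third functions have only the types stated.

A class has **positive marginal costs** if $\sigma(w)+\nabla\sigma(w)^Tz>0$ whenever $\sigma\in\mathcal L$ and $0\le z\le w\in B$. In that case $\nabla f>0$ on $V$ in every network over $\mathcal L$.

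## 2 Tollable Classes

### 2.1 The Notion of Tollability

A class $\mathcal L$ is **tollable** if $\mathcal T^\pm\ne\emptyset$ in every network over $\mathcal L$. It is **tollable without preloads** if this holds in every such network whose preloads are all zero.

A network is **obstructed** if there is a $\delta>0$ such that

$$\text{for every }\beta\in\mathbb R^{\mathcal A}\text{ some }v\in U^*_\beta\text{ has }f(v)\ge f^*+\delta .$$

In an obstructed network, fixed tolls and subsidies cannot even guarantee a cost arbitrarily close to the optimum.

### 2.2 Marginal Social Cost Pricing

**Informal Sketch.** Marginal social cost pricing (MSCP) makes a system optimum *one* of the equilibria; see Beckmann, McGuire and Winsten [2], Dafermos [5] and Smith [17]. Netter [15] drew attention to the difficulties caused by nonconvexity. Harks [7] characterizes the load vectors that prices can support in very general allocation games.

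Excluding all inefficient equilibria requires more. It is done for strictly monotonic maps in [3]. Lazar and Pedarsani [11] did it for affine multiclass costs with nonnegative coefficients, which need not be monotonic, and Mehr and Horowitz [12] did it for a two-class polynomial model. These are sufficient conditions, and no converse appears to have been given.

Classifications of cost functions are known for other properties, such as the existence of pure equilibria in weighted games [8]. The closest is that of Colini-Baldeschi, Klimm and Scarsini [4], on tolls that are optimal for all demands at once. Here the tolls may depend on all the data.

**Precise Description.** Let $\bar v\in S^*$ and $g=\nabla f(\bar v)=s(\bar v)+\nabla s(\bar v)^T\bar v$. Optimality gives $g^T(v-\bar v)\ge0$ on $V$. Following [9], consider the tolls $\lambda g-s(\bar v)$; the MSCP toll is the case $\lambda=1$. In the next lemma, the concave case adapts the argument of [11], and the monotonic case uses a device of Minty [13].

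**Lemma 1.** *If all members of $\mathcal L$ are of type M, or all are of type C, then in every network over $\mathcal L$ the vector $\beta=\lambda g-s(\bar v)$ belongs to $\mathcal T^\pm$ for every $\lambda\ge1$.*

**Proof:** Let $v\in U^*_\beta$ and $d=v-\bar v$. The equilibrium inequality with $v'=\bar v$ reads

$$(s(v)-s(\bar v))^Td+\lambda g^Td\le0.\tag{1}$$

For type C we have $\bar v^T(s(v)-s(\bar v))\le\bar v^T\nabla s(\bar v)d$. Hence

$$f(v)-f(\bar v)=s(v)^Td+\bar v^T(s(v)-s(\bar v))\le(s(v)-s(\bar v))^Td+g^Td\le(1-\lambda)g^Td\le0 .$$

For type M both terms in (1) are nonnegative, so both vanish. For $0<\theta<1$ put $p=\bar v+\theta d$ and $q=(1-\theta)s(\bar v)+\theta s(v)$. Since $(s(v)-s(\bar v))^Td=0$, expansion gives $q^Tp=(1-\theta)f(\bar v)+\theta f(v)$. In the same way, for every $y\in\hat B$,

$$(q-s(y))^T(p-y)=(1-\theta)(s(\bar v)-s(y))^T(\bar v-y)+\theta(s(v)-s(y))^T(v-y)\ge0 .$$

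Take $y=(1+\mu)p$, which lies in $\hat B$ for small $\mu>0$. Dividing by $\mu$ and letting $\mu\to0$ gives $q^Tp\le f(p)$, that is,

$$\theta\,(f(v)-f(\bar v))\le f(\bar v+\theta d)-f(\bar v).$$

Dividing by $\theta$ and letting $\theta\to0$ gives $f(v)-f(\bar v)\le g^Td=0$. □

### 2.3 Pricing at a Vertex

Type E is tollable for a different reason: a function concave along the edge directions of a polytope attains its minimum at a vertex [18].

**Lemma 2.** *If all members of $\mathcal L$ are of type E, then every network over $\mathcal L$ has a point $\bar v\in S^*$ and a vector $\beta^0$ such that $U^*_{\beta^0+\lambda g}=\{\bar v\}$ for all $\lambda\ge0$, where $g=\nabla f(\bar v)$.*

**Proof:** Choose $\bar v\in S^*$ of largest Euclidean norm. Suppose it is the midpoint of two distinct points of $V$. Averaging route flows for these points represents $\bar v$ with some commodity using two different routes.

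Let $d\in\{0,\pm1\}^{\mathcal A}$ be the difference of the incidence vectors of these routes. Then $\bar v\pm\mu d\in V$ for small $\mu>0$. Since $f$ is concave along $d$, both points are optimal. One of them has larger norm than $\bar v$, a contradiction. Hence $\bar v$ is a vertex of $V$.

There is therefore a vector $n$ with $n^T(v-\bar v)\ge\|v-\bar v\|$ on $V$. Put $\beta^0=Kn$ with $K>\max_V\|s\|$. For every $v\ne\bar v$ in $V$ we get $(s(v)+\beta^0+\lambda g)^T(v-\bar v)>0$, so $v$ is not an equilibrium. □

When marginal costs are positive, $g>0$. The tolls in both lemmas are then nonnegative for large $\lambda$.

## 3 Main Results

**Theorem 1.** *A class $\mathcal L$ is tollable if and only if its members are all of type M, or all of type C, or all of type E. If it is not tollable, some acyclic network over $\mathcal L$ is obstructed. If $\mathcal L$ has positive marginal costs, the same condition is necessary and sufficient for $\mathcal T\ne\emptyset$ in every network over $\mathcal L$.*

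Lemmas 1 and 2 give sufficiency. The construction of an obstructed network has four steps.

1. Express the three types as sign conditions on two local quantities.
2. Show that a network is obstructed if its total cost is strictly convex with an interior optimum while the Jacobian of its route cost differences has negative determinant.
3. Build a network that moves traffic through the facilities in prescribed integer ratios.
4. Combine the failures of the three sign conditions.

**Step 1.** A **probe** is a tuple $\pi=(\sigma,w,z,d)$ with $\sigma\in\mathcal L$ of order $k$, $0<z\le w\in B$ componentwise, and $d\in\mathbb Z^k$. It is a **unit probe** if $d\in\{0,\pm1\}^k$. Define

$$\alpha(\pi)=d^T\nabla\sigma(w)d,\qquad\gamma(\pi)=\tfrac12\sum_jz_j\,d^T\nabla^2\sigma_j(w)d,\qquad h(\pi)=\alpha(\pi)+\gamma(\pi).$$

The probe describes a group with preload $w-z$ whose flow moves along $z+td$. At $t=0$, the number $\alpha$ is the derivative of the cost difference $d^T\sigma(w+td)$ seen by users. The number $2h$ is the second derivative of the total cost $\sigma(w+td)^T(z+td)$.

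**Lemma 3.** *A facility is of type M if and only if $\alpha\ge0$ on all its probes. It is of type C if and only if $\gamma\le0$ on all its probes. It is of type E if and only if $h\le0$ on all its unit probes.*

**Proof:** These are the usual differential tests. By homogeneity and continuity, integer directions and positive $w,z$ suffice. For type C, let $z$ tend to $w_j$ times the $j$th unit vector to isolate $\nabla^2\sigma_j$. □

**Step 2.** The networks are assembled from the following parts, with a small parameter $\varepsilon>0$.

A **station** is a pair of directed paths, its $+$ and $-$ **tracks**. All tracks are node-disjoint. Each begins with a constant arc and may continue with facility arcs in series.

A **switch** is a commodity of demand $2\varepsilon$ with its own origin and destination. It has a list of distinct stations, each marked with a sign. New constant arcs, called connectors, form two routes. The $+$ route runs through the marked track of each listed station in order, and the $-$ route runs through the opposite tracks. Connectors enter a track only at its first node and leave it only at its last. In the networks below, no switch has any other route.

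To **install** a probe $(\sigma,w,z,d)$, add a new group with facility $\sigma$ and preload $w-z$. Each of its arcs is put on a track or left isolated. Suppose arc $j$ lies in a station visited by $m$ switches, with $m=0$ if it is isolated. Add a local commodity from its tail to its head with demand $z_j-m\varepsilon$. This commodity has only one route, since no other arc leaves the tail.

Let there be $N$ switches, and let switch $c$ send $\varepsilon\pm t_c$ on its $\pm$ route. Then

$$V=\{v^0+Dt\mid t\in I\},\qquad I=[-\varepsilon,\varepsilon]^N,$$

where column $c$ of $D$ is the difference of the incidence vectors of the two routes. The *imbalance* $\tau$ of a station is the signed sum of the $t_c$ over the switches visiting it. An installed arc $j$ carries $z_j+\tau$ on a $+$ track, $z_j-\tau$ on a $-$ track, and $z_j$ if isolated. For small $\varepsilon$, the local demands are positive and all flows stay in the domains of the facilities. Put

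$$F(t)=f(v^0+Dt),\qquad G(t)=D^Ts(v^0+Dt).$$

Neither $\nabla^2F(t)$ nor $\nabla G(t)$ depends on $\varepsilon$ or on the constant costs.

**Lemma 4.** *Suppose that $\nabla^2F(0)$ is positive definite, and that either (a) $\det\nabla G(0)<0$, or (b) $N=1$ and $G'\le0$ near $0$. Then $\varepsilon$ and the connector costs can be chosen so that the network is obstructed.*

**Proof:** Choose $\varepsilon$ so small that the hypotheses hold throughout $I$. Raising the cost of the first connector on the $\pm$ route of switch $c$ adds a constant of sign $\pm$ to $\partial F/\partial t_c$, and affects no other partial derivative. So positive connector costs can be chosen with $\nabla F(0)=0$. By strict convexity, $f^*=F(0)$ and $F\ge f^*+\delta$ on $\partial I$ for some $\delta>0$.

Fix any $\beta$ and put $H=G+D^T\beta$. The equilibria correspond to the points $t\in I$ with $H(t)^T(t'-t)\ge0$ for all $t'\in I$. It suffices to find one on $\partial I$.

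In case (b), if $H(\varepsilon)\le0$, then $t=\varepsilon$ is an equilibrium. Otherwise $H(-\varepsilon)\ge H(\varepsilon)>0$, and $t=-\varepsilon$ is one.

In case (a) we use three properties of the Brouwer degree at $0$ [6, §2.1]. The identity has degree $1$ on an open set containing $0$. The degree is unchanged by a homotopy with no boundary zeros. If a map is $C^1$ with nonsingular Jacobian near each zero, its degree is the sum of the signs of the Jacobian determinants at the zeros.

Let $\Pi$ be the projection onto $I$. The equilibria are the zeros of $\Psi(t)=t-\Pi(t-H(t))$. Suppose none lies on $\partial I$. The homotopy $t-\theta\,\Pi(t-H(t))$, $0\le\theta\le1$, then has no boundary zero, because $\theta I\subset\operatorname{int}I$ for $\theta<1$. Thus $\Psi$ has degree $1$ on $\operatorname{int}I$.

Near an interior zero the projection is inactive, so $\Psi=H$ there. Every zero therefore has negative Jacobian determinant, and the degree is at most $0$. This is a contradiction. □

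**Step 3.** One switch changes arc flows only in $\{0,\pm1\}$ directions. Other directions will be obtained by coupling many switches so that they tend to move together. The idea of expressing linear relations by multicommodity flows goes back to Itai [10]; here the relations are enforced by costs instead of capacities.

Call a unit probe a **spring** if $\alpha>0$ and $h>0$. To install a unit probe *on a station* means putting arc $j$ on the $+$ track if $d_j=1$, putting it on the $-$ track if $d_j=-1$, and isolating it if $d_j=0$. The group then carries $z+\tau d$.

**Lemma 5.** *Let $\pi_1,\dots,\pi_m$ be probes, repetitions allowed, with*

$$\sum_r\alpha(\pi_r)<0<\sum_rh(\pi_r).\tag{2}$$

*Suppose that they are all unit probes, or that $\mathcal L$ has a spring $\pi_0$. Then some acyclic network over $\mathcal L$ is obstructed. It has no preloads if $z=w$ in all the probes used.*

**Proof:** If all are unit probes, install them on one station visited by one switch. Then $G'(0)=\sum_r\alpha(\pi_r)<0$ and $F''(0)=2\sum_rh(\pi_r)>0$, so Lemma 4 applies.

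Otherwise, install each $\pi_r$, with direction $d^r$, as follows. If $d^r_j=0$, isolate arc $j$. If $d^r_j\neq0$, put arc $j$ on the $+$ track of a new *load station*, and create $|d^r_j|$ switches, called *leaves*, belonging to that station.

Number all the leaves $1,\dots,n$. For each $i$ create stations $X_i$ and $Y_i$, and install $K$ copies of the spring on each. The complete list of $N=2n+1$ switches is:

| Switch | Stations visited, with signs |
|---|---|
| leaf $i$ | $X_i\ (+)$, then its load station (sign of $d^r_j$) |
| relay $i$ | $X_i\ (-)$, then $Y_i\ (+)$ |
| hub | $Y_1\ (-),\ Y_2\ (-),\dots,Y_n\ (-)$ |

We check that there are no unintended routes. From $X_i$ one can enter only $Y_i$ and the load station of leaf $i$. From a load station one can enter only destinations. From $Y_i$ one can enter only $Y_{i+1}$ and destinations. Thus the graph is acyclic, and a switch that departs from its list can never reach its destination. Each track has exactly one connector to the next station on a given list. Hence each switch has exactly two routes.

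The imbalances of $X_i$ and $Y_i$ are $t_{\text{leaf }i}-t_{\text{relay }i}$ and $t_{\text{relay }i}-t_{\text{hub}}$. Let $M$ be the symmetric matrix of the sum of their squares. It is positive semidefinite, and its kernel is spanned by the all-ones vector $\mathbf 1$. Separating the springs from the other groups gives

$$\nabla G(0)=K\alpha(\pi_0)M+R,\qquad\tfrac12\nabla^2F(0)=Kh(\pi_0)M+R',$$

where $R$ and $R'$ do not depend on $K$. Along $t=\mathbf 1$, the flow in the group of $\pi_r$ changes in direction exactly $d^r$. Consequently

$$\mathbf 1^TR\,\mathbf 1=\sum_r\alpha(\pi_r)<0,\qquad\mathbf 1^TR'\mathbf 1=\sum_rh(\pi_r)>0 .$$

In an orthonormal basis beginning with $\mathbf 1/\sqrt N$, write $M=\operatorname{diag}(0,M_0)$, with $M_0$ positive definite. Then

$$\det\nabla G(0)=(K\alpha(\pi_0))^{N-1}\det M_0\,\frac{\mathbf 1^TR\,\mathbf 1}{N}+O(K^{N-2}),$$

which is negative for large $K$.

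In the same basis, the lower diagonal block of $\frac12\nabla^2F(0)$ is positive definite for large $K$. Its Schur complement is $\mathbf 1^TR'\mathbf 1/N+O(1/K)>0$. Hence $\nabla^2F(0)$ is positive definite. Fix such a $K$ and apply Lemma 4(a). □

**Step 4: Proof of Theorem 1.** Suppose that each of the three types fails for some member of $\mathcal L$.

First assume that every unit probe has $\alpha\le0$. By Lemma 3, some unit probe has $h>0$. Install it on one station visited by one switch. Then $F''(0)>0$, while $G'(t)=d^T\nabla\sigma(w+td)d\le0$ near $0$. Lemma 4(b) applies.

Otherwise there is a unit probe $\pi_0$ with $\alpha_0>0$. By Lemma 3 there are also probes $\pi_1$ with $\alpha_1<0$ and $\pi_2$ with $\gamma_2>0$. Choose positive reals $n_0,n_1$ such that

$$n_0\alpha_0+n_1\alpha_1+\alpha_2=-\gamma_2/2.\tag{3}$$

Multiply $z$ by a small factor $\theta>0$ in $\pi_0$ and $\pi_1$. This leaves $\alpha_0,\alpha_1$ unchanged and multiplies $\gamma_0,\gamma_1$ by $\theta$. For small $\theta$, the probe $\pi_0$ is a spring and

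$$n_0h_0+n_1h_1+h_2=\gamma_2/2+O(\theta)>0 .$$

Perturb $n_0,n_1$ to rationals and clear denominators. This gives a list satisfying (2), and Lemma 5 applies.

An obstructed network has $\mathcal T^\pm=\emptyset$. The statement about $\mathcal T$ follows from the remark after Lemma 2. □

**Corollary 1.** *A class is tollable if and only if each subclass with at most two members is tollable.*

**Proof:** Suppose $\mathcal L$ is not tollable, and take a member $\sigma$ not of type C. If $\sigma$ had both types M and E, letting $z\to0$ in Lemma 3 would give $\alpha=0$ on all its unit probes. Then $\nabla\sigma$ would be skew-symmetric everywhere. The array $\partial_i\partial_j\sigma_l$ would be symmetric in $i,j$ and antisymmetric in $j,l$, hence zero. This would make $\sigma$ affine, and so of type C.

Thus $\sigma$ fails one of M and E. Add a member failing the other. The resulting subclass is not tollable. □

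The next two subsections treat networks without preloads. As before, $\mathcal T^\pm$ may be replaced by $\mathcal T$ when marginal costs are positive.

### 3.1 Special Case: Convex Maps

**Theorem 2.** *Suppose that every member of $\mathcal L$ has convex components, and that $\partial\sigma_j/\partial w_j>0$ at some point for some member $\sigma$ and some $j$. Then $\mathcal L$ is tollable without preloads if and only if its members are all monotonic or all affine.*

**Proof:** Sufficiency follows from Lemma 1. For necessity, use only probes with $z=w$. All of them have $\gamma\ge0$. The hypothesis on $\partial\sigma_j/\partial w_j$ gives a spring $\pi_0$, with $d$ the $j$th unit vector. A nonmonotonic member gives $\pi_1$ with $\alpha_1<0$, and a nonaffine member gives $\pi_2$ with $\gamma_2>0$.

Choose $n_0,n_1$ by (3). Then $n_0h_0+n_1h_1+h_2\ge\gamma_2/2>0$. Pass to integer multiplicities as before and apply Lemma 5. □

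For such convex congestion models, the two known sources of valid tolls, monotonicity [3] and affinity [11], are therefore the only ones that work in all networks.

### 3.2 Special Case: Separable Maps

**Theorem 3.** *Let all members of $\mathcal L$ have order one.*

1. *Suppose every member is defined and nonnegative on $[0,\infty)$. Then $\mathcal L$ is tollable without preloads if and only if all members are nondecreasing, or all have $w\sigma(w)$ concave.*
2. *Suppose some member has $\sigma'(0)<0$. Then $\mathcal L$ is tollable without preloads if and only if all members are concave, or all have $w\sigma(w)$ concave.*

*In either case, a failure is exhibited by an obstructed network without preloads in which only one commodity has a choice, and it has two routes.*

**Proof:** Sufficiency follows from Lemmas 1 and 2. For necessity, suppose that no obstructed network of the stated kind exists. The probes with $z=w$ and $d=1$ give the points

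$$(\alpha,h)=\big(\sigma'(w),\ \sigma'(w)+\tfrac12w\sigma''(w)\big).$$

By the first case of Lemma 5, no positive integer combination of these points lies in the open quadrant $\alpha<0<h$. By rational approximation, the convex cone they generate misses that quadrant. Separation gives $\mu,\nu\ge0$, not both zero, such that $\mu\alpha\ge\nu h$ for every member and every $w>0$ in its domain.

If $\nu=0$, all members are nondecreasing. If $\mu=0$, all have $(w\sigma)''=2h\le0$. Otherwise put $q=2(\mu/\nu-1)$. Every member satisfies $w\sigma''\le q\sigma'$, so $w^{-q}\sigma'(w)$ is nonincreasing. There are three possibilities.

- If $q=0$, all members are concave.
- If $q<0$, then $w^{-q}\sigma'(w)\to0$ as $w\to0$. Hence $\sigma'\le0$ and $h\le(\mu/\nu)\sigma'\le0$. All members have $w\sigma$ concave.
- If $q>0$, letting $w\to0$ shows that $\sigma'(0)\ge0$ for every member. Moreover, $\sigma'(w_0)<0$ forces $\sigma'(w)\le(w/w_0)^q\sigma'(w_0)\le\sigma'(w_0)$ for $w\ge w_0$.

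In part 1, nonnegativity on $[0,\infty)$ makes every member nondecreasing when $q\ge0$. In part 2, the cases $\nu=0$ and $q>0$ are impossible. □

### 3.3 Efficiency Implications

The networks above have a positive but possibly small gap $\delta$. The loss from mixing types can also be large.

Fix an integer $p\ge1$ and a real $\kappa\ge1$. A *road* is an arc whose cost is a polynomial of degree at most $p$ in its own flow, with nonnegative coefficients and positive constant term. A *line* is an arc whose separable $C^2$ cost on $[0,\infty)$ has positive marginal costs and takes values in $[m_a,\kappa m_a]$ for some $m_a>0$. Transit with the scale economies described by Mohring [14] is the motivating example. Define

$$\rho(p,\kappa)=\sup\ \inf_{\beta\ge0}\ \max_{v\in U^*_\beta}\frac{f(v)}{f^*},$$

where the supremum is over networks of roads and lines without preloads.

**Theorem 4.** *We have $\kappa\le\rho(p,\kappa)\le1+p(\kappa-1)$. In particular, $\rho(1,\kappa)=\kappa$. The lower bound needs only one O-D pair, affine roads and lines of type E, and it holds even if subsidies are allowed.*

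**Proof:** Let $\sigma(w)=1+(\kappa-1)/(1+w)$. Send a demand of $n^2$ over $n$ parallel routes. Each route consists of a line with cost $\sigma$ and a road with cost $1/n+cw$, where $cn^2=\sigma(0)-\sigma(n^2)$.

A route costs $\kappa+1/n$ both when it is empty and when it carries the whole demand. So for any $\beta$, sending everyone on a route of least toll is an equilibrium. Splitting the demand evenly costs at most $\sigma(n)+(\kappa+1)/n$ per user, which tends to $1$. This proves the lower bound.

The upper bound is a smoothness argument in the sense of [16]. Let $\bar v\in S^*$, $A=1/p$ and $f_a(x)=xs_a(x)$. For each arc, with $y=\bar v_a$, we find $\xi_a$ such that

$$(s_a(x)+\xi_a)(x-y)\ge Af_a(x)-(A+\kappa-1)f_a(y)\qquad\forall x\ge0.\tag{4}$$

For a road, take $\xi_a=Af_a'(y)-s_a(y)$. For $1\le j\le p$, put $\Delta_j=x^{j+1}-y^{j+1}-(j+1)y^j(x-y)\ge0$. The arithmetic-geometric mean inequality gives

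$$j(x^j-y^j)(x-y)-\Delta_j=x\big((j-1)x^j-jx^{j-1}y+y^j\big)\ge0 .$$

Hence $(x^j-y^j)(x-y)\ge A\Delta_j$. Summing over the monomials of $s_a$ shows that the left side of (4) is at least $A(f_a(x)-f_a(y))$.

For a line, take $\xi_a=-(1-A)m_a$. Then

$$(s_a(x)+\xi_a)(x-y)-Af_a(x)=(1-A)x(s_a(x)-m_a)-y(s_a(x)+\xi_a)\ge-(A+\kappa-1)m_ay,$$

and $m_ay\le f_a(y)$ gives (4).

Put $\beta=\xi+\lambda\nabla f(\bar v)$, with $\lambda\ge0$ large enough that $\beta\ge0$. For $v\in U^*_\beta$, summing (4) gives

$$0\ge(s(v)+\beta)^T(v-\bar v)\ge Af(v)-(A+\kappa-1)f^*.\qquad\square$$

Roads alone have valid tolls, and so do lines of type E alone. Together they can lose the entire factor $\kappa$.

## 4 Numerical Examples

The calculations for this section are in the appendix.

### 4.1 The Downs-Thomson Paradox with a Quartic Bridge

One unit of demand chooses between a bridge of capacity $C$ and a train. In [3] the costs are $10+10v_1/C$ and $20-10v_2/3$. Both are of type C, which explains why the toll set is never empty. Now take

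$$s(v)=\big(10+10(v_1/C)^4,\ \ 20-10v_2/3\big)^T .$$

The optimal bridge flow $\bar y$ is unique, and the toll set is as follows.

| Capacity | Toll set |
|---|---|
| $C<3^{-1/2}$ | $\{\beta\ge0\mid\beta_1-\beta_2=6+2\bar y\}$ |
| $3^{-1/2}\le C<5^{1/4}$ | empty |
| $C\ge5^{1/4}$ | $\{\beta\ge0\mid\beta_1-\beta_2<20/3,\ \ \beta_1-\beta_2\le10(1-C^{-4})\}$ |

Widening the bridge first destroys every valid toll and later restores some.

### 4.2 A Two-Way Street

Let each direction of a street be slowed by a fraction $\theta$ of the opposing flow:

$$\sigma(w)=\big(1+(w_1+\theta w_2)^p,\ \ 1+(w_2+\theta w_1)^p\big)^T,\qquad0<\theta\le1,$$

with integer $p\ge2$. By Theorem 2, the class $\{\sigma\}$ is tollable without preloads exactly when $\sigma$ is monotonic. This is equivalent to

$$\theta^{(p+1)/2}+\theta^{(3-p)/2}\le2.\tag{5}$$

For $p\le3$ the condition always holds. For $p=4$ it holds exactly when $\theta\ge\theta_0\approx0.2587$.

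Thus quartic streets with $\theta=0.3$ have a nonempty toll set in every network. Those with $\theta=0.2$ can be connected so that the toll set is empty, with the two carriageways placed independently as §1.3 allows. Every unit probe with $d\neq0$ has $\alpha>0$ in this example, so the coupled switches of Lemma 5 are needed to exhibit the failure.

### 4.3 The Role of Preloads

Consider the class $\{1+w^2,\ 1+w-w^2\}$ on $[0,1)$. Its members have no type in common, so it is not tollable. Nevertheless, MSCP tolls belong to $\mathcal T^\pm$ in every network over it without preloads. Preloads therefore cannot simply be dropped from Theorem 1, and some hypothesis such as those of Theorems 2 and 3 is required.

## 5 Concluding Remarks

In the model studied here, valid tolls can be guaranteed for three reasons only: monotonicity, concavity, or economies of scale. Whenever a class fails all three tests, two of its members already suffice to build a network in which fixed tolls cannot approach the optimum.

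The converse uses several commodities and the freedom to place the arcs of a facility independently. Restricting the placement can admit further classes. This happens in multiclass models where each commodity is confined to its own vehicle class, as in [12].

Open directions include the classification under such restrictions or with a single O-D pair, the full classification without preloads, and the exact value of $\rho(p,\kappa)$ for $p>1$.

## Appendix: Derivations for the Examples

**Analysis for §4.1.** Write $y=v_1$, and let $G=s_1-s_2$. Along the feasible segment,

$$f'(y)=\tfrac{10}3\big(15(y/C)^4-2y-1\big),\qquad G(y)=10(y/C)^4-\tfrac{10}3y-\tfrac{20}3 .$$

The function $f'$ is convex and negative at $0$, so the optimum $\bar y$ is unique. Evaluating $f'$ at $1$ and at $1/3$ shows that $\bar y<1$ exactly when $C<5^{1/4}$, and that $\bar y<1/3$ exactly when $C<3^{-1/2}$.

Let $b=\beta_1-\beta_2$. An interior $y$ is an equilibrium when $G(y)+b=0$. The point $0$ is one when $G(0)+b\ge0$, and the point $1$ is one when $G(1)+b\le0$.

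If $\bar y<1$, validity forces $b=-G(\bar y)=6+2\bar y$. Then $G(0)+b=2(\bar y-1/3)$. For $\bar y\ge1/3$, the nonoptimal point $0$ is therefore an equilibrium. For $\bar y<1/3$, strict convexity makes $G+b$ negative on $[0,\bar y)$ and positive on $(\bar y,1]$, so $\bar y$ is the only equilibrium.

If $\bar y=1$, validity means that $G+b<0$ on $[0,1)$. By convexity, this is equivalent to $G(0)+b<0$ and $G(1)+b\le0$, which gives the last row of the table.

**Analysis for §4.2.** Put $P=(w_1+\theta w_2)^{p-1}$ and $Q=(w_2+\theta w_1)^{p-1}$. Then

$$\nabla\sigma=p\begin{pmatrix}P&\theta P\\ \theta Q&Q\end{pmatrix}.$$

Its symmetric part is positive semidefinite exactly when $\theta(P+Q)\le2\sqrt{PQ}$. For $w\ne0$, the ratio $P/Q$ ranges over $[\theta^{p-1},\theta^{1-p}]$. The inequality is most restrictive at the endpoints, where it becomes (5).

For $p=4$ and $x=\sqrt\theta$, condition (5) reads

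$$(x-1)(x^5+x^4+x^3+x^2+x-1)\le0 .$$

The second factor is increasing and vanishes at $x\approx0.50866$, which gives $\theta_0$. Up to the sign of $d$, the nonzero unit directions give $\alpha=pP$, $pQ$ and $p(1\pm\theta)(P+Q)$. These are positive when $\theta<1$.

**Analysis for §4.3.** Let $\Delta(x,y)=x\sigma(x)-y\sigma(y)-(\sigma(y)+y\sigma'(y))(x-y)$. For the two members, the quantity

$$2(\sigma(x)-\sigma(y))(x-y)-\Delta(x,y)$$

equals $x(x-y)^2$ and $(1-x)(x-y)^2$ respectively. For a constant arc it is zero. It is thus always nonnegative. Under MSCP tolls, an equilibrium $v=\bar v+d$ satisfies (1) with $\lambda=1$. Summing over the arcs gives

$$f(v)-f(\bar v)\le2(s(v)-s(\bar v))^Td+g^Td\le-g^Td\le0 .$$
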